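# How Much Model Error Can Sign-Constrained Modular Control Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular neural control places independent networks between two coordinate transformations computed from a model, and constrains only the signs of the network gradients. We ask how much relative error in the input matrix such a design tolerates if contraction must hold for every sign-constrained policy. The answer depends strongly on the transformations. The hierarchical design by QR decomposition can have a margin exponentially small in the dimension $n$, even for a model with condition number arbitrarily close to one. Inverting the model gives the margin $(\pi/2+o(1))/\ln n$, where diagonal dominance certifies only the order $n^{-1/2}$. No transformations with condition number at most $\kappa$ have a margin above $O(1/\ln(2+n/\ln\kappa))$, so inversion is optimal in order even among very ill-conditioned designs. The loss with dimension is nevertheless avoidable: for every $n$, some transformations tolerate any prescribed relative error below $100\%$. Their condition numbers must grow at least exponentially in $n$.

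## I. Introduction

A stability constraint for reinforcement learning is most useful when the learner can satisfy it without reference to the plant. Song, Slotine and Pham [1] propose such a constraint. Two linear layers $T_y$ and $T_a$ decompose the dynamics into subsystems, each controlled by its own network. For an already stable plant, only the sign of each network's gradient is prescribed. Contraction [2] is then inherited from the way the subsystems are combined [3].

The two layers are computed from a model, so the real plant does not have exactly the intended combination. The robustness condition in [1] is a matrix inequality involving the policy Jacobian, and must be checked for each policy. A sign constraint, however, allows the learner to make a gradient arbitrarily large in one region and nearly zero in another.

Here we ask for the model error that *all* sign-constrained policies tolerate, and for the transformations that make it largest. We call this error the margin of the design.

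| Transformations | Margin in dimension $n$ | Theorem |
|---|---|---|
| Hierarchical, by QR | $e^{-\Theta(n)}$ for the worst model with condition number at most any fixed $\kappa>1$ | 1 |
| Model inverse | $(\pi/2+o(1))/\ln n$ | 2 |
| Any, with condition numbers at most $\kappa$ | $O(1/\ln(2+n/\ln\kappa))$ | 3 |
| Unrestricted | supremum equal to $1$ | 4 |

### A. Technical contributions

Our main contribution is the pair of Theorems 3 and 4. A margin independent of the dimension can be obtained by a linear change of coordinates alone, but only with exponential ill-conditioning. We also determine the asymptotic margin of model inversion, including its constant, and show that a well-conditioned hierarchy can be exponentially fragile. The instabilities are realized with one tanh neuron per subsystem and a periodic input.

### B. Related work

*1) Contraction of neural dynamics.* The closed loop is a Hopfield network whose slopes have no prescribed bound. With constant inputs, diagonal stability gives global convergence [7], but it does not give contraction in a constant metric [6].

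Gokhale et al. [5] give matrix inequalities for quadratic metrics and bounded slopes. A quadratic metric $M$ valid for all slopes requires $MR$ to be diagonal, where $R$ is the coupling matrix below. For $n\ge3$ this fails under generic errors.

The weighted $\ell_1$ tests of Davydov, Proskurnikov and Bullo [4] allow unbounded slopes through diagonal dominance. They certify a spectral-norm ball around the identity of radius $\Theta(n^{-1/2})$.

*2) Relaxation methods.* Our problem reduces to Gauss–Seidel iteration in an arbitrary order. With arbitrary delays, the exact condition is again one of diagonal dominance [8]. For cyclic sweeps, Oswald [10] obtained logarithmic factors from triangular truncation [9]. Our skew-symmetric example uses the cosecant matrix of [13].

*3) Tools.* The norm used for Theorem 2 is built from truncated variation [12]. It is a version of the interpolation norm between bounded variation and $\ell_\infty$ studied by Pisier and Xu [11]. The logarithmic *order* in Proposition 1 goes back to their work. We prove the bound directly and obtain its sharp constant.

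The certificates used for Theorem 4 are a form of the geometric condition of Dupuis and Ishii [14] for the Skorokhod problem. The genericity step is a case of Lovász's theorem on Dilworth truncation [15], which we prove in the form needed. Stabilization by separated scales goes back to Fisher and Fuller [16], where the diagonal gains are chosen by the designer and held fixed.

### C. Paper organization

1. Dynamic decomposition with model errors.
2. Margins of coordinate transformations.
3. Implementation and limitations.
4. Example 1: a skew-symmetric error.
5. Example 2: a fragile hierarchy.
6. Concluding remarks.
7. Appendix.

## II. Dynamic decomposition with model errors

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the spectral norm.

### A. Dynamics in the auxiliary space

We consider the latent dynamics
$$\dot y=-\lambda y+Bu+w(t),\qquad B=(I+\Delta)\hat B,\qquad y\in\mathbb R^n .$$
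Here $\lambda>0$, the model $\hat B$ is invertible, and $\Delta$ is an unknown constant error. The bounded continuous input $w$ represents disturbances and motion of the goal.

The control is $u=-T_a\boldsymbol\pi(T_yy)$, with $T_y,T_a$ invertible and $\boldsymbol\pi(z)=(\pi^1(z_1),\dots,\pi^n(z_n))$. A policy is *admissible* if each $\pi^i$ is $C^1$ with a bounded nonnegative derivative. No particular bound is imposed. Tanh networks with positive weights are admissible.

For $z=T_yy$ we obtain
$$\dot z=-\lambda z-R\boldsymbol\pi(z)+T_yw,\qquad R=T_y(I+\Delta)\hat BT_a. \tag{1}$$
This is the sign-constrained architecture of [1] without the integral input, to which we return in Section IV.

### B. The margin

We call $R$ *safe* if (1) is incrementally exponentially stable for every admissible policy and every $w$. The *margin* of a design is
$$\mu(T_y,T_a)=\inf\{\|\Delta\| : T_y(I+\Delta)\hat BT_a\text{ is not safe}\}.$$

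### C. From policies to matrix products

Let $\mathcal S(R)$ be the closure of the set of finite products of matrices $e^{-RD}$, with $D\succeq0$ diagonal.

**Lemma 1 (proof in Appendix A).**

(a) Let $c_i>0$. Suppose all products of the matrices $I-c_iRe_ie_i^T$, including the empty product, have norm at most $C$. Then so do the forward transition matrices of $\dot\delta=-RD(t)\delta$, for every continuous diagonal $D(t)\succeq0$. Any two trajectories of (1) satisfy $|\delta z(t)|\le Ce^{-\lambda t}|\delta z(0)|$, and $R$ is safe.

(b) Suppose $\mathcal S(R)$ contains a matrix with spectral radius above one. Then for some $k>0$ and some smooth periodic $w$, the policy $\pi^i=k\tanh$ gives an exponentially unstable periodic trajectory. In particular, $R$ is not safe.

If $R_{ii}>0$, then $\mathcal S(R)$ contains the projection
$$Q_i=\lim_{t\to\infty}e^{-tRe_ie_i^T}=I-Re_ie_i^T/R_{ii}.$$
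Its transpose is a Gauss–Seidel update: it changes $x_i$ so as to make $(R^Tx)_i=0$. Positive column scalings of $R$ leave the $Q_i$ unchanged. Positive row scalings conjugate them by a common matrix.

## III. Margins of coordinate transformations

### A. The hierarchical design

The drift is already diagonal, so we take $T_y=I$ in the recipe of [1]. After absorbing signs, that recipe selects the orthogonal $T_a$ for which $\hat BT_a$ is upper triangular with positive diagonal.

**Theorem 1 (proof in Section VI and Appendix B).** For every $\kappa>1$ there are $c,c'>0$ such that, for all large $n$:

- some model with condition number at most $\kappa$ has hierarchical margin at most $e^{-cn}$;
- every such model has hierarchical margin at least $e^{-c'n}$.

### B. Model inversion

For $T_y=I$ and $T_a=\hat B^{-1}$ we have $R=I+\Delta$. The margin $\mu_n$ therefore depends only on $n$.

**Theorem 2 (proof in Section V and Appendix C).** There is an absolute constant $C_0$ such that, for $n\ge3$,
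$$\frac2\pi\ln\frac n2\ \le\ \frac1{\mu_n}\ \le\ \Gamma_n:=\frac2\pi(\ln n+3\ln\ln n)+C_0 .$$
If $\Gamma_n\|\Delta\|<1$, every admissible policy gives
$$|\delta y(t)|\le\frac{e^{-\lambda t}}{1-\Gamma_n\|\Delta\|}\,|\delta y(0)| .$$

Thus $\mu_n\sim\pi/(2\ln n)$. At any fixed fraction of this margin below one, the overshoot is bounded independently of the policy and, for large $n$, of the dimension.

### C. A limit set by conditioning

**Theorem 3 (proof in Appendix D).** Every design has $\mu\le1$. There is an absolute constant $C_1$ such that, if $T_y$ and $\hat BT_a$ have condition numbers at most $\kappa\ge2$, then
$$\mu(T_y,T_a)\le\frac{C_1}{\ln(2+n/\ln\kappa)} .$$

For fixed $\eta>0$, inversion is therefore optimal up to a constant factor among all designs with $\kappa\le\exp(n^{1-\eta})$. A fixed positive margin requires $\kappa\ge e^{cn}$ for large $n$.

### D. A margin independent of the dimension

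**Theorem 4 (proof in Appendix E).** Let $\mathcal A$ be a compact set of real $n\times n$ matrices with positive definite symmetric parts. There is an invertible $T$ such that $T^TAT$ is safe for every $A\in\mathcal A$.

In particular, for every $n$ and $\varepsilon<1$ there is $T$, independent of $\hat B$, with
$$\mu(T^T,\hat B^{-1}T)\ge\varepsilon .$$

The construction makes the networks read almost the same signal. Their differences are again almost parallel, and so on through $n$ scales. This removes the nearly independent directions that Example 1 needs. The proof of Theorem 3 shows that such directions can always be found unless the conditioning is extreme.

## IV. Implementation and limitations

### A. Implementation

Model inversion changes only the output layer of the controller. The networks and their sign constraints stay the same. Its guarantee has two immediate extensions, where $C=(1-\Gamma_n\|\Delta\|)^{-1}$ and $\Gamma_n\|\Delta\|<1$.

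1. **Nonlinear drift.** Add a term $g(y,t)$ with $\|\partial g/\partial y\|\le\beta$ to the plant. Lemma 1(a) and Gronwall's inequality bound the distance between trajectories by $Ce^{-(\lambda-C\beta)t}|\delta y(0)|$.

2. **Integral action.** Feed the networks the composite variable $\sigma=y+\lambda s$, where $\dot s=y$, and require slopes at least $\alpha>0$. Then $\dot\sigma=-R\boldsymbol\pi(\sigma)+w$. Write its Jacobian as $-\alpha I-\alpha\Delta-R(D-\alpha I)$. The same argument gives the rate $\alpha(1-C\|\Delta\|)$, which is positive when $(\Gamma_n+1)\|\Delta\|<1$. The remaining state obeys the stable equation $\dot s=-\lambda s+\sigma$.

### B. Limitations

*a) Model class.* The input matrix is constant. Except in the first extension above, the subsystems share one time constant. Networks with separate proportional and integral inputs are not covered.

*b) Constants.* We have not optimized $C_0$. For small $n$, the diagonal-dominance bound $n^{-1/2}$ is the better guarantee. Theorem 4 gives no explicit upper bound on the conditioning of $T$ or on the overshoot.

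## V. Example 1: a skew-symmetric error

Let $H_m$ be the $m\times m$ skew-symmetric matrix with off-diagonal entries
$$(H_m)_{jk}=\frac1{m\sin(\pi(j-k)/m)} .$$
Summing a differentiated geometric series shows that the orthogonal vectors $(e^{\mathrm i\pi(2l+1)j/m})_j$, $0\le l<m$, are eigenvectors with eigenvalues $\mathrm i(2l+1-m)/m$. Hence $\|H_m\|<1$.

Put $c_d=1/(m\sin(\pi d/m))=c_{m-d}$. Since $c_d\ge1/(\pi\min(d,m-d))$,
$$S_m:=\sum_{d=1}^{m-1}c_d\ge\frac2\pi\ln\frac m2 .$$

Take $R=I+\varepsilon H_m$ with $\varepsilon S_m>1$. There is $\rho>1$ with $\varepsilon\sum_dc_d\rho^{-d}=1$. The update $Q_j^T$ is $x_j\leftarrow\varepsilon(H_mx)_j$.

Start from $x_j=\rho^j$ and update in the order $1,\dots,m$. By induction on $j$, the new value of $x_j$ is
$$-\varepsilon\sum_{k<j}c_{j-k}\rho^{m+k}-\varepsilon\sum_{k>j}c_{m-k+j}\rho^{k}
=-\rho^{m+j}\varepsilon\sum_{d=1}^{m-1}c_d\rho^{-d}=-\rho^{m+j}.$$
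The sweep has the eigenvalue $-\rho^m$, so $R$ is not safe by Lemma 1(b). Taking $m=n$ gives $\mu_n\le1/S_n$, the first inequality of Theorem 2.

## VI. Example 2: a fragile hierarchy

Given $\kappa>1$, choose $\eta\in(0,1)$ with $(1+\eta)/(1-\eta)\le\kappa$. Fix $m$ with $\eta S_m>2$. For $n\ge2m$, put $L=\lfloor n/m\rfloor$ and $Z=\sum_{l<L}e_le_{l+1}^T\in\mathbb R^{L\times L}$. Define
$$\hat B=I+\eta Z\otimes H_m,\qquad B=I+\eta\tilde Z\otimes H_m,\qquad \tilde Z=Z+2^{-L}e_Le_1^T,$$
padding both matrices with an identity block if necessary.

The model is unit upper triangular, so the hierarchical design is $T_y=T_a=I$ and $R=B$. The singular values of $\hat B$ lie in $[1-\eta,1+\eta]$. The relative error satisfies $\|\Delta\|\le2^{-L}\eta/(1-\eta)$.

The Gauss–Seidel updates use $I-B^T=\eta\tilde Z^T\otimes H_m$. The vector $v=(2^l)_{l\le L}$ satisfies $\tilde Z^Tv=v/2$. For $j=1,\dots,m$ in turn, update the $j$th coordinate of every block. Updates with the same $j$ do not interact, because $H_m$ has zero diagonal.

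On $v\otimes\mathbb R^m$ this is the sweep of Example 1 with $\varepsilon=\eta/2$, so it has an eigenvalue outside the unit disk. Lemma 1(b) proves the first claim of Theorem 1.

In both examples $R+R^T\succ0$, so every constant input gives a globally asymptotically stable equilibrium [7]. Tests with fixed goals would not reveal the instability.

## VII. Concluding remarks

Designs that are equally valid for an exact model can tolerate very different errors. A hierarchy may have almost no margin, while model inversion loses only a logarithm. That logarithm can be removed at an exponential or greater cost in conditioning. It remains open whether a fixed positive margin can be attained with $\kappa=e^{O(n)}$.

## VIII. Appendix

### A. Proof of Lemma 1

(a) For $D=\operatorname{diag}(d_i)\succeq0$ and small $h>0$,
$$I-hRD=\Big(1-\sum_i\frac{hd_i}{c_i}\Big)I+\sum_i\frac{hd_i}{c_i}\,(I-c_iRe_ie_i^T)$$
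is a convex combination. Euler approximations of a transition matrix therefore have norm at most $C$, and so does their limit.

The difference of two trajectories obeys $\delta\dot z=-\lambda\,\delta z-RD(t)\delta z$. Here $D_{ii}(t)\ge0$ is the mean slope of $\pi^i$ between the trajectories. This gives the stated decay.

(b) By continuity of the spectral radius, some piecewise constant $D(t)\succeq0$ of period one gives $\dot\delta=-RD(t)\delta$ a Floquet multiplier outside the unit disk. Approximating in $L^1$, we may take $D$ smooth with diagonal entries in some interval $(0,M)$.

Replace $D(t)$ by $\omega D(\omega t)$ and add the drift $-\lambda I$. This multiplies the Floquet multipliers by $e^{-\lambda/\omega}$, so the instability persists for large $\omega$.

Put $k=\omega M$ and define $z_i^*(t)>0$ by $k\operatorname{sech}^2z_i^*(t)=\omega D_{ii}(\omega t)$. Choose $T_yw=\dot z^*+\lambda z^*+R\boldsymbol\pi(z^*)$. Then $z^*$ is a periodic trajectory whose linearization is the unstable system just constructed. ∎

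### B. The lower bound in Theorem 1

Scale $\hat R=\hat BT_a$ so that its singular values lie in $[1,\kappa]$. Its diagonal entries are then at least one. Dividing the columns of $R$ by these entries gives $I+N+F$, where $N$ is strictly upper triangular, $\|N\|\le\kappa+1$ and $\|F\|\le\kappa\|\Delta\|$.

Let a bar denote entrywise absolute values. Back substitution writes $(I-\bar N)^{-1}$ as a product of the $n$ matrices $I+e_ie_i^T\bar N$. Its norm is thus at most $(\kappa+2)^n$. Also $\|\bar F\|\le\sqrt n\|F\|$.

If $\kappa\sqrt n(\kappa+2)^n\|\Delta\|<1$, a Neumann series shows that $I-\bar N-\bar F$ has a nonnegative inverse. Hence some positive vector $\omega$ satisfies $\omega^T(\bar N+\bar F)<\omega^T$. Then $R_{ii}>0$, and each $Q_i$ is nonexpansive for the norm $\sum_j\omega_j|z_j|$. Lemma 1(a) applies. ∎

### C. The stability bound in Theorem 2

#### 1) A norm on sequences

All sequences here are indexed by $\mathbb Z$ and finitely supported. For scalar $f$ and $r\ge0$, define the truncated variation
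$$V_r(f)=\max_{t_0<\dots<t_m}\sum_k\big(|f(t_k)-f(t_{k-1})|-r\big)_+ .$$
For a vector sequence, put
$$V_r(x)=\sum_iV_r(x_i),\qquad \|x\|_*^2=2\int_0^\infty V_r(x)\,dr .$$
Let $\|x\|_\infty$ be the maximum over times and coordinates. We use four properties.

**(V1)** $V_{r+r'}(x+x')\le V_r(x)+V_{r'}(x')$, and $V_r(x)=0$ for $r\ge2\|x\|_\infty$. The function $\|\cdot\|_*^2$ is convex, even and homogeneous of degree two, so $\|\cdot\|_*$ is a norm.

**(V2)** Composing each coordinate with its own nondecreasing change of time does not increase $V_r$.

**(V3)** $\sum_k|x(t_k)-x(t_{k-1})|^2\le\|x\|_*^2$ for increasing times. In particular, $\sqrt2|x(t)|\le\|x\|_*$. If each $x_i$ is $a_i$ times the indicator of an interval, then $\|x\|_*\le\sqrt2|a|$.

**(V4)** For each $a>0$ there is a sequence $x^a$ with
$$\|x-x^a\|_\infty\le2a,\qquad V_0(x^a)\le4V_a(x),\qquad V_r(x^a)\le V_r(x)\ \text{ for all }r.$$

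The first three follow from the definition and the identity $d^2=2\int_0^\infty(d-r)_+dr$ for $d\ge0$.

For (V4), treat each coordinate separately. Start at zero and hold the last sampled value until $x_i$ differs from it by at least $2a$, then sample again. Reset to zero after the support ends. Each jump except the reset has size $d\ge2a$, so $d\le2(d-a)$. These jumps total at most $2V_a(x_i)$, and the reset is no larger than their sum. The last inequality in (V4) follows from (V2).

**Proposition 1.** For every real $n\times n$ matrix $E$, we have $\|Ex\|_*\le\Gamma_n\|E\|\,\|x\|_*$.

#### 2) From Proposition 1 to the theorem

Put $E=-\Delta^T$. The transpose of $I-Re_ie_i^T$ is the update $x_i\leftarrow(Ex)_i$. Let $x(0),\dots,x(N)$ be generated by any sequence of these updates, and extend it by zero.

Until its first update, $x_i$ equals $x_i(0)$. Afterwards it holds successive samples of $(Ex)_i$. Thus $x_i$ is the sum of $x_i(0)$ times an interval indicator and a nondecreasing resampling of $(Ex)_i$. By (V2), (V3) and Proposition 1,
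$$\|x\|_*\le\sqrt2|x(0)|+\Gamma_n\|E\|\,\|x\|_* .$$
Hence $|x(N)|\le|x(0)|/(1-\Gamma_n\|\Delta\|)$. Lemma 1(a), with $c_i=1$, gives the stability claim and $\mu_n\ge1/\Gamma_n$.

#### 3) An area estimate

Define $[g,v]=\sum_tg(t)^T(v(t)-v(t-1))$. Directly and by summation by parts,
$$|[g,v]|\le\min\{\|g\|_\infty V_0(v),\ V_0(g)\|v\|_\infty\}. \tag{2}$$

**Lemma 2.** Let $\|E\|\le1$, $K>1$ and $0<a<b$. Suppose the $\mathbb R^{2n}$-valued sequence $p=(x,g)$ has $V_b(p)=0$. Then
$$|[g,Ex]|\le\frac\gamma2\big(\|p\|_*^2+aV_0(p)\big),$$
where
$$\gamma=\frac{\ln M+4}{\pi(1-1/K)^2},\qquad M=2nK\Big(1+\ln\frac ba\Big).$$

*Proof.* Interpolate $p$ by moving first $g$ and then $x$ linearly during each time step. Then $[g,Ex]=\int g^TE\,dx$. Allowing real times leaves $V_r$ unchanged, because its defining sum is convex in the $t_k$ while each stays in one linear piece.

Define the clock
$$\tau(t)=2\int_0^\infty V_r\big(p(\min(\cdot,t))\big)\,dr .$$
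It increases from $0$ to $\mathcal E=\|p\|_*^2$ and is continuous by (V1). Appending $s$ and $t$ to a partition gives $\tau(t)-\tau(s)\ge|p(t)-p(s)|^2$ for $s<t$.

Therefore $p=W\circ\tau$, where $W=(X,G)$ vanishes outside $[0,\mathcal E]$ and satisfies $|W(t+h)-W(t)|\le\sqrt h$. Plancherel's identity, applied after mollification, gives
$$|[g,Ex]|\le\frac1{2\pi}\int|\xi||\hat G||\hat X|\,d\xi
\le\frac1{4\pi}\int|\xi||\hat W|^2d\xi=\frac{\mathcal J}{2\pi},$$
where
$$\mathcal J=\int_0^\infty\!\!\int_{\mathbb R}|W(t+h)-W(t)|^2\,dt\,\frac{dh}{h^2}.$$

Let $k_r(d)=2(d-r)_+\mathbf 1_{d\le Kr}$, so that $\int_0^\infty k_r(d)\,dr=(1-1/K)^2d^2$. Put
$$F_r(h)=\sum_i\int_{\mathbb R}k_r\big(|W_i(t+h)-W_i(t)|\big)\,dt .$$
There are three bounds:

- $F_r(h)=0$ if $h\le r^2$ or $r\ge b$.
- $F_r(h)\le2hV_r(p)$, by grouping the times $t$ modulo $h$.
- $F_r(h)\le8nKr\mathcal E$, since $k_r\le2Kr$ and the integrand vanishes outside a set of measure $2\mathcal E$.

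Split the $h$-integral at $M_rr^2$, with $M_r=M\max(1,a/r)$. This yields
$$(1-1/K)^2\mathcal J\le\int_0^b\Big(2V_r(p)\ln M_r+\frac{8nK\mathcal E}{rM_r}\Big)dr
\le\mathcal E\ln M+2aV_0(p)+4\mathcal E ,$$
which proves the lemma. ∎

#### 4) Proof of Proposition 1

Assume $\|E\|\le1$. Put $v=Ex$, $\mathcal X=\|x\|_*^2$ and $\mathcal Y=\|v\|_*^2$. We test $v$ on a window of scales $[s,Ls]$, with $L>1$, and then integrate over $s$.

Write $\langle F\rangle=\int_0^\infty F(s)\,ds/s$ and $\Lambda=\ln L$. For $0<c<c'$, Fubini's theorem gives
$$\langle csV_{cs}(x)\rangle=\frac{\mathcal X}2,\qquad
\Big\langle\int_{cs}^{c's}V_r(x)\,dr\Big\rangle=\frac{\mathcal X}2\ln\frac{c'}c ,$$
and likewise for $v$.

*a) The test sequence.* For each coordinate, $V_r(v_i)$ is the maximum of $\sum_I(|\text{increment of }v_i\text{ on }I|-r)$ over systems of disjoint intervals $I=(t,t']$. It is a maximum of finitely many affine functions of $r$. Choose maximizers piecewise constant in $r$.

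Let $g_r$ equal the sign of the increment on each chosen interval, and zero elsewhere. Let $N_r$ be the total number of intervals. For almost every $r$,
$$N_r=-\frac{d}{dr}V_r(v),\quad [g_r,v]=V_r(v)+rN_r,\quad \|g_r\|_\infty\le1,\quad V_0(g_r)\le2N_r .$$

Set $g=\int_s^{Ls}g_r\,dr$. Then $\|g\|_\infty\le Ls$ and $V_0(g)\le2V_s(v)$. For $r\le Ls$, splitting the integral at $\max(r,s)$ and using (V1) gives
$$V_{2r}(g)\le2\int_{\max(r,s)}^{Ls}N_\rho\,d\rho .$$
Hence $\|g\|_*^2\le8\int_s^{Ls}rN_r\,dr$. Since $\int_0^\infty rN_r\,dr=\mathcal Y/2$,
$$\langle[g,v]\rangle=\Lambda\mathcal Y,\qquad \langle\|g\|_*^2\rangle\le4\Lambda\mathcal Y. \tag{3}$$

*b) Scales outside the window.* Put $a=s/\sqrt n$ and $b=\sqrt nLs$. Decompose
$$x=(x-x^a)+\tilde x+x^b,\qquad \tilde x=x^a-x^b.$$
The $\ell_1$ and $\ell_\infty$ operator norms of $E$ are at most $\sqrt n$. By (2) and (V4),
$$|[g,E(x-x^a)]|\le4sV_s(v),\qquad |[g,Ex^b]|\le4bV_b(x).$$
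These terms contribute at most $2\mathcal Y+2\mathcal X$ after integration.

*c) Scales inside the window.* We have $\|\tilde x\|_\infty\le4b$ and
$$V_r(\tilde x)\le\min\{4V_a(x),V_r(x)\}+4V_b(x).$$
Therefore
$$\|\tilde x\|_*^2+aV_0(\tilde x)\le16aV_a(x)+2\int_a^{8b}V_r(x)\,dr+64bV_b(x).$$
The right side integrates to $(\Lambda+\ln8n+40)\mathcal X$.

Apply Lemma 2 to $(\tilde x,g/(4\gamma))$ with the scales $a$ and $8b$. Their ratio is $8nL$, so $\gamma>1$ does not depend on $s$. Using (3) and $\langle aV_0(g)\rangle\le\mathcal Y$, we get
$$\langle|[g,E\tilde x]|\rangle\le2\gamma^2(\Lambda+\ln8n+40)\mathcal X+\frac{\Lambda+\gamma}2\,\mathcal Y .$$

*d) Choice of parameters.* Combining the three contributions with (3),
$$(\Lambda-\gamma-4)\,\mathcal Y\le4\gamma^2(\Lambda+\ln8n+41)\,\mathcal X .$$
For large $n$, take $K=\ln n$ and $\Lambda=\ln^2n$. Then $\gamma=\frac1\pi(\ln n+3\ln\ln n)+O(1)$, and
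$$\sqrt{\mathcal Y}\le2\gamma\big(1+O(1/\ln n)\big)\sqrt{\mathcal X}.$$
This is the claim. The finitely many smaller $n$ follow by padding with zeros and enlarging $C_0$. ∎

### D. Proof of Theorem 3

Assume $\mu>0$. Put $U=T_y$ and $V=\hat BT_a$, scaled to norm one. Let $u_i^T$ be the rows of $U$ and $v_i$ the columns of $V$. We will find a large Schur complement into which a small error can insert Example 1.

#### 1) Schur complements

Let $\|\Delta\|<\mu$ and $R=U(I+\Delta)V$. Then $R-\eta I$ is safe for small $\eta>0$. By Lemma 1(b), all eigenvalues of every principal submatrix $R_{JJ}$ have positive real part. In particular, $\det R_{JJ}>0$.

Consequently $Q_J=\lim_{t\to\infty}e^{-tR\sum_{j\in J}e_je_j^T}$ exists and belongs to $\mathcal S(R)$. It projects onto $\{z_J=0\}$ along the columns of $R$ indexed by $J$. On that subspace, $Q_{J\cup\{i\}}$ acts as the projection $Q_i$ of the Schur complement $R/R_{JJ}$. It follows that:

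$(\ast)$ No principal submatrix of $R/R_{JJ}$ is a positive row and column scaling of $I+\varepsilon H_m$ with $\varepsilon S_m>1$.

Let $\Pi_J=V_J(U_JV_J)^{-1}U_J$, where $U_J$ and $V_J$ contain the selected rows and columns. We have
$$\det R_{JJ}=\det(U_JV_J)\det(I+\Delta\Pi_J)\ne0\quad\text{for all }\|\Delta\|<\mu.$$
Thus $\|\Pi_J\|\le1/\mu$. Taking $J$ nonempty shows that $\mu\le1$, and hence $\|I-\Pi_J\|\le2/\mu$.

For $i\notin J$, write the component of $u_i$ orthogonal to $\{u_j:j\in J\}$ as $a_i\hat u_i$, with $|\hat u_i|=1$ and $a_i\in[1/\kappa,1]$. Define $b_i\hat v_i$ similarly. At $\Delta=0$, the Schur complement has entries $a_iM_{ij}b_j$, where
$$M_{ij}=\hat u_i^T(I-\Pi_J)\hat v_j .$$
The error $\Delta=-M_{ii}\hat u_i\hat v_i^T$ makes the principal submatrix on $J\cup\{i\}$ singular. Therefore $M_{ii}\ge\mu$.

#### 2) Choosing the eliminated set

Put $\nu=n/\ln\kappa$. We may assume that $\nu$ exceeds a large absolute constant and that $\mu\ge1/\ln\nu$, since otherwise there is nothing to prove.

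Choose $k$ uniformly in $\{0,\dots,n-1\}$, a uniform set $J$ of size $k$, and a uniform $i\notin J$.

Eliminate the indices successively in any order. The product of the resulting numbers $M_{ii}$ is $\det(UV)/(|\det U||\det V|)=1$. Hence $\mathbb E\ln M_{ii}=0$. Since $M_{ii}\ge\mu$,
$$\Pr(M_{ii}\le e)\ge p:=\frac1{1+\ln(1/\mu)}\ge\frac1{1+\ln\ln\nu}.$$

Let $q(J)$ be the mean of $(\hat u_i^T\hat u_j)^2+(\hat v_i^T\hat v_j)^2$ over distinct $i,j\notin J$, with $q=0$ if there is no such pair. Adding $j$ to $J$ multiplies $a_i$ by $\sqrt{1-(\hat u_i^T\hat u_j)^2}$, and similarly for $b_i$.

Thus $\alpha_k=\mathbb E[\ln(a_ib_i)\mid k]$ satisfies $\alpha_k-\alpha_{k+1}\ge\frac12\mathbb E[q\mid k]$. As $\alpha_k\in[-2\ln\kappa,0]$, summation gives $\mathbb Eq\le4/\nu$.

Let $\mathcal G=\{i\notin J:M_{ii}\le e\}$. With probability at least $p/2$, we have $|\mathcal G|\ge p(n-k)/2$. Each of the events $n-k<pn/8$ and $q>32/(p\nu)$ has probability at most $p/8$. We can therefore fix $J$ such that $|\mathcal G|\ge p^2n/16$ and
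$$\text{the mean of }(\hat u_i^T\hat u_j)^2+(\hat v_i^T\hat v_j)^2\text{ over distinct }i,j\in\mathcal G\text{ is at most }\frac{256}{p^3\nu}.$$

#### 3) Inserting the unstable example

Choose a random subset of $\mathcal G$ of size $m_0=\lfloor\nu^{1/3}\rfloor$. The expected sum of its squared correlations is $o(1)$ as $\nu\to\infty$. Fix a subset on which both Gram matrices are within $1/2$ of the identity in spectral norm. On this subset,
$$\|M\|\le3/\mu\le3\ln\nu .$$

Choose a further random subset of size $m=\lfloor\nu^{1/9}\rfloor$. The expected squared Frobenius norm of the off-diagonal part of $M$ is at most $9m^2\ln^2\nu/m_0$. We can thus fix a subset on which
$$M=D+O,\qquad D\text{ diagonal},\quad 0\prec D\preceq eI,\quad \|O\|=o(1/\ln\nu).$$

Let $\hat U$ have the corresponding rows $\hat u_i^T$, and $\hat V$ the corresponding columns $\hat v_i$. Their pseudoinverses have norm at most $\sqrt2$. Put $\varepsilon=2/S_m$ and
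$$\Delta=\hat U^+(\varepsilon H_mD-O)\hat V^+ .$$
Then $\|\Delta\|\le C/\ln\nu$ for an absolute constant $C$. Also $U_J\Delta=0$ and $\Delta V_J=0$. The selected submatrix of the perturbed Schur complement is therefore
$$\operatorname{diag}(a)\,(I+\varepsilon H_m)\,D\operatorname{diag}(b).$$
By $(\ast)$, we must have $\mu\le\|\Delta\|$. ∎

### E. Proof of Theorem 4

#### 1) Polyhedral certificates

Let $\mathcal V$ be a finite set of nonzero vectors in $\mathbb R^d$. For each $v\in\mathcal V$, let $\rho_v$ be a linear form with $\rho_v(v)>0$, and put
$$P_vx=x-\frac{\rho_v(x)}{\rho_v(v)}\,v .$$
For a finite set $\Phi$ of linear forms, write $N=\max_{\phi\in\Phi}\phi$. Call $\phi$ *active* at $x$ if $\phi(x)=N(x)$. We call $\Phi$ a *certificate* if $N$ is positive away from zero and
$$x\ne0,\quad\rho_v(x)=0,\quad\phi\text{ active at }x\quad\Longrightarrow\quad\phi(v)=0. \tag{4}$$

If $P_vx\ne0$, a form active at $P_vx$ takes the same value at $x$. Hence $N(P_vx)\le N(x)$ for all $x$, and products of the $P_v$ are bounded. Moreover,
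$$x\ne0,\quad\phi\text{ active at }x,\quad\phi(v)>0\quad\Longrightarrow\quad\rho_v(x)>0. \tag{5}$$
Indeed, $\phi(P_vx)\le N(P_vx)\le\phi(x)$ gives $\rho_v(x)\ge0$, and (4) excludes equality.

**Proposition 2.** Let $\mathcal V\subset\mathbb R^d\setminus\{0\}$ be finite. Let $\mathcal A$ be a compact set of $d\times d$ matrices with positive definite symmetric parts. There is an invertible $T$ such that, for each $A\in\mathcal A$, the forms $\rho_v(x)=(Tv)^TATx$ admit a certificate.

Apply this to $\mathcal V=\{e_1,\dots,e_n\}$ and the transposes of the matrices in Theorem 4. Then $P_{e_i}=Q_i^T$, so Lemma 1(a) proves the theorem.

We prove Proposition 2 by induction on $d$. For $d=1$, take $\Phi=\{x,-x\}$.

#### 2) A generic first coordinate

For a partition $\mathcal V_1,\dots,\mathcal V_k$ of $\mathcal V$, put $Y_c=\operatorname{span}\mathcal V_c$ and
$$\mathcal Z=\Big\{(y_c)\in\prod_cY_c:\sum_cy_c=0\Big\}.$$
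A linear form $\ell$ defines a map $M_\ell:\mathcal Z\to\mathbb R^k$ by $(y_c)\mapsto(\ell(y_c))$.

Choose $\ell\ne0$ to be nonzero on each vector of $\mathcal V$ and to maximize the rank of $M_\ell$ for every partition. Only a proper algebraic set of forms is excluded.

**Claim.** If a linear form $\phi$ equals $g_c\ell$ on $Y_c$, with the numbers $g_c$ distinct, then $M_\ell$ is injective.

*Proof.* For every form $\ell'$, we have $M_{\ell'}(\ker M_\ell)\subset\operatorname{im}M_\ell$. Otherwise $M_{\ell+t\ell'}$ would have larger rank for small $t\ne0$.

The vector $(g_c)$ annihilates $\operatorname{im}M_\ell$, because $\sum_cg_c\ell(y_c)=\phi(\sum_cy_c)=0$. For $(y_c)\in\ker M_\ell$, it follows that $\ell'(\sum_cg_cy_c)=0$ for every $\ell'$. Hence $(g_cy_c)\in\ker M_\ell$.

Iterating gives $\sum_cg_c^jy_c=0$ for all $j\ge0$. The Vandermonde matrix is invertible, so every $y_c$ is zero. ∎

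#### 3) The reduced problem

Rescaling vectors does not affect certificates, so assume $\ell(v)=1$ on $\mathcal V$. Complete $\ell$ to coordinates $x=(\ell,z)$, and write $v=(1,z_v)$.

Partition $A$ with a scalar leading block $A_{00}>0$. The Schur complements
$$A'=A_{11}-A_{10}A_{01}/A_{00}$$
form a compact set of matrices with positive definite symmetric parts. Apply the induction hypothesis to this set and the nonzero differences $z_v-z_{v'}$. Absorb the resulting transformation into the coordinate $z$. For every $A'$, the vectors $z_v-z_{v'}$ with the forms $z\mapsto(z_v-z_{v'})^TA'z$ now have a certificate.

We show that $Tx=(\ell,\theta z)$ works for all sufficiently small $\theta>0$. By compactness, it suffices to take sequences $\theta\to0$ and $A\to A^*\in\mathcal A$, and to construct certificates for all sufficiently late terms.

Put
$$\eta=\theta^{-2}(\ell+\theta A_{01}z/A_{00}),\qquad s_v(z)=z_v^T(A^*)'z/A^*_{00}.$$
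Direct substitution gives
$$\theta^{-2}\rho_v(x)=(A_{00}+\theta z_v^TA_{10})\eta+z_v^TA'z .$$
Thus, in the coordinates $(\eta,z)$,
$$\rho_v(x)=0\quad\Longrightarrow\quad\eta=-s_v(z)+o(1)|z|. \tag{6}$$

Let $\Phi'$ be a certificate of the reduced problem for $(A^*)'$, with maximum $N'$. Discard any form that is never active at a nonzero point.

#### 4) Lifting one form

Fix $\phi\in\Phi'$, and let $F_\phi=\{z:\phi(z)=N'(z)=1\}$. This set is compact and convex. Partition $\mathcal V$ into classes $\mathcal V_c$ according to the values $g_1<\dots<g_k$ of $\phi(z_v)$.

By (5), on $F_\phi$ the function $s_v$ is strictly smaller than $s_{v'}$ whenever $v$ belongs to an earlier class than $v'$. Separation of a convex function from a concave one gives affine functions $t_c$ with
$$\max_{v\in\mathcal V_c}s_v<t_c<\min_{v\in\mathcal V_{c+1}}s_v\quad\text{on }F_\phi .$$
We may take them linear, because $\phi=1$ on $F_\phi$.

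Define $\beta_1=0$ and $\beta_{c+1}=\beta_c-(g_{c+1}-g_c)t_c$. The consecutive differences of $\beta_c+g_cs_v$ are $(g_{c+1}-g_c)(s_v-t_c)$. Therefore
$$\beta_c(z)+g_cs_v(z)>\beta_{c'}(z)+g_{c'}s_v(z)
\qquad(v\in\mathcal V_c,\ c'\ne c,\ z\in F_\phi). \tag{7}$$

We seek forms
$$\phi_c(x)=\phi(z)+\alpha(z)+\theta^2\big[\beta_c(z)-(g_c+\gamma_c)\eta\big] \tag{8}$$
that vanish on $Y_c$. The unknowns are the numbers $\gamma_c$ and one linear form $\alpha$, common to all classes.

Write $\tilde\ell=\theta^2\eta$. As linear forms in $(\ell,z)$, we have $\tilde\ell=\ell+O(\theta)$. Since $\phi(z)=g_c\ell$ on $Y_c$, the required equations are
$$(\alpha(z)-\gamma_c\tilde\ell)\big|_{Y_c}
=\big(g_c(\tilde\ell-\ell)-\theta^2\beta_c(z)\big)\big|_{Y_c}. \tag{9}$$
Their right sides are $O(\theta)$.

At $\theta=0$, the left side defines a linear map from $(\alpha,(\gamma_c))$ to $\prod_cY_c^*$. The annihilator of its image consists of the tuples $(y_c)$ with $\ell(y_c)=0$ and $\sum_cy_c=0$. By the Claim, this annihilator is zero, so the map is onto. It therefore has a uniformly bounded right inverse for small $\theta$. Hence (9) has a solution with $\alpha=O(\theta)$ and $\gamma_c=O(\theta)$.

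#### 5) Verifying the certificate

Choose $K>\max\{|s_v(z)|:v\in\mathcal V,\ N'(z)=1\}$. Let $\Phi$ consist of all the forms (8), for all $\phi\in\Phi'$, together with $\pm\eta/K$. In the coordinates $(\eta,z)$, its maximum converges uniformly on the unit sphere to
$$\max\{N'(z),|\eta|/K\}.$$
It is therefore eventually positive away from zero.

Suppose (4) fails along a subsequence. Passing to a further subsequence, fix the offending vector $v$ and the label of the active form. By (6), we may normalize the offending points so that $N'(z)=1$, and assume that they converge to $(-s_v(z^*),z^*)$. The maximum of $\Phi$ at these points tends to one.

The active form cannot be $\pm\eta/K$, by the choice of $K$. It is therefore some $\phi_{c'}$, and taking limits shows that $z^*\in F_\phi$. Since $\phi_{c'}(v)\ne0$, the vector $v$ belongs to another class $\mathcal V_c$.

The common term $\phi+\alpha$ cancels in $\phi_c-\phi_{c'}$. At the offending points,
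$$\theta^{-2}(\phi_c-\phi_{c'})\longrightarrow
\beta_c(z^*)+g_cs_v(z^*)-\beta_{c'}(z^*)-g_{c'}s_v(z^*),$$
which is positive by (7). This contradicts the activity of $\phi_{c'}$. Thus $\Phi$ is eventually a certificate, and the induction is complete. ∎
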